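\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,theorem}

{\theorembodyfont{\slshape}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
}

\def\proof{{\noindent\sc Proof.\quad}}
\newcommand\proofof[1]{{\medskip\noindent\sc Proof of #1.\quad}}
\def\eproof{\hfill$\Box$\medskip}

\def\R{\mathbb{R}}
\def\Prob{\mathop{\mathsf{Prob}}}
\def\bfE{{\mathbf E}}
\def\Oh{{\cal O}}
\def\EE{{\cal E}}
\def\GG{{\cal G}}
\def\DD{{\cal D}}
\def\RR{{\mathscr R}}
\def\Id{{\mathrm{Id}}}
\def\rt{^{\mathsf T}}
\def\e{\varepsilon}

\begin{document}

\title{\bf Condition numbers of Gaussian band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\footnotesize {\bf Abstract.\quad}
Let $A$ be an $n\times n$ band matrix with $p$ subdiagonals and $q\le p$
superdiagonals, whose entries in the band are independent real standard
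Gaussians. We determine the expected logarithm of its normwise condition
number, up to universal constant factors, for all bandwidths. The order is
$\log n$ if $p=q$, it is $\log n+\sqrt n/p$ if $p=q+1$, and it is
$\log n+n(p-q)/(p(q+1))$ if $p\ge q+2$. For $p=q$ we prove the sharper
estimate $\log n+\Oh(\log\log n)$, uniformly in the bandwidth. The proofs rest
on an explicit invariant measure for row-by-row elimination.}
\end{quote}

\section{Introduction}

A square matrix of independent standard Gaussians is well conditioned.
Edelman~\cite{Edelman} showed that $\kappa(A)=\|A\|\|A^{-1}\|$ satisfies
$\bfE\log\kappa(A)=\log n+\Oh(1)$. Once the entries above the diagonal are
erased, $\kappa(A)$ grows like $2^n$, as Viswanath and Trefethen
proved~\cite{VT}. Cheung and Cucker~\cite{CC,CC2} found that this contrast
disappears when perturbations are measured componentwise: the expected logarithm
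of the componentwise condition number is $\Oh(\log n)$ for every pattern of
zeros that admits a non-singular matrix. Their theorem leaves open the other
half of the comparison.
\begin{quote}
{\sl Which patterns of zeros make a random matrix ill-conditioned in the
normwise sense, and by how much?}
\end{quote}

We answer this question for band patterns, a family containing the full,
triangular, Hessenberg, bidiagonal and tridiagonal ones. For $0\le p,q\le n-1$
write $A\sim\RR(n,p,q)$ if the entries $a_{ij}$ with $-p\le j-i\le q$ are
independent $N(0,1)$ variables and the others vanish. Transposition exchanges
$p$ and $q$. Let
$$
 \Phi(n,p,q)=\begin{cases}
 0&\mbox{if $p\le q$,}\\[2pt]
 \sqrt n/p&\mbox{if $p=q+1$,}\\[2pt]
 \dfrac{n(p-q)}{p(q+1)}&\mbox{if $p\ge q+2$.}
 \end{cases}
$$

\begin{theorem}\label{th:all}
There are universal constants $c,C>0$ such that, for all $n\ge3$, all
$0\le q\le p\le n-1$ and $A\sim\RR(n,p,q)$,
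$$
 c\,\big(\log n+\Phi(n,p,q)\big)\le\bfE\log\kappa(A)\le
 C\,\big(\log n+\Phi(n,p,q)\big).
$$
\end{theorem}

When the two bandwidths agree, Edelman's leading term survives, whatever their
common value.

\begin{theorem}\label{th:equal}
There is a universal constant $C$ such that, for all $n\ge3$, all
$0\le W\le n-1$ and $A\sim\RR(n,W,W)$,
$$
 \log n-\log\log n-C\le\bfE\log\kappa(A)\le\log n+3\log\log n+C.
$$
\end{theorem}

The two results can be summarized as follows.
\begin{quote}
{\sl A centered Gaussian band matrix with equal bandwidths has condition number
$n^{1+o(1)}$, like a full one. If the band is narrow, one extra diagonal on one
side makes the condition number stretched exponential in $n$, and two make it
exponential.}
\end{quote}

Earlier polynomial bounds for patterned matrices rely on symmetry of the
entries, as in Sankar, Spielman and Teng~\cite{SST}, or on density or expansion
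of the pattern, as in Rudelson and Zeitouni~\cite{RZ} and Cook~\cite{Cook}. For
non-symmetric matrices of sublinear bandwidth $W$, the least singular value has
been studied in connection with the circular law~\cite{JJLO,Tikh}.
Tikhomirov~\cite{Tikh} obtained the lower bound $\exp(-n^{1+o(1)}/W)$ for
non-zero shifts of the normalized matrix when $W\ge n^{\e}$, and conjectured that
much more is true for doubly stochastic variance profiles. The recent circular
laws of Han~\cite{Han} and of Han and Song~\cite{HS} concern
$n^{-1}\log|\det|$, which does not distinguish a polynomial condition number
from one of size $e^{o(n)}$. We know of no earlier polynomial bound on
$\kappa(A)$ for, say, $p=q=\lfloor\sqrt n\rfloor$. On the other hand, our theorems
do not cover shifts.

The existence of three regimes has antecedents. Stretched exponential growth for
random bidiagonal matrices appears in~\cite{TCE}. A parity effect in the number
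of channels was found by Brouwer, Mudry, Simons and Altland~\cite{BMSA} for a
related model of disordered wires. Random banded Toeplitz matrices are studied
in~\cite{Manrique}. For fixed $p$ and $q$, the theory of Lyapunov
exponents~\cite{GM} suggests the qualitative picture. It does not give the
dependence on the bandwidths or the exponent $1$ in Theorem~\ref{th:equal}.

The idea of the proofs is the following. The first $k$ equations of $Ax=b$
determine the projection $z_k$ of $x$ on a certain $p$-dimensional space. For
Gaussian $b$, and conditionally on all these spaces, $(z_k)$ is a Markov chain
with invariant measure
$$
  (1+\|z\|^2)^{-(q+1)/2}\,dz .
$$
This measure is finite if $p\le q$, diverges logarithmically if $p=q+1$, and
diverges polynomially if $p\ge q+2$. Rotational invariance has long been used to
obtain exact results on random recurrences~\cite{Newman,VT}. The form in which
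we prove invariance is an analogue of Burke's theorem for queues
(see~\cite{OY}), and we exploit it through a forward--backward decomposition in
the manner of Lyons and Zheng~\cite{LZ}.

\section{Preliminaries}

Throughout, $n\ge3$, $[n]=\{1,\dots,n\}$, logarithms are natural and
$\log_+=\max(\log,0)$. Intervals of indices are intervals of integers. Unmarked
norms are Euclidean or spectral, $\sigma_1\ge\sigma_2\ge\cdots$ are singular
values, and $P_E$ is the orthogonal projection on $E$. The letters $c,C$ denote
positive universal constants that may change at each occurrence. We ignore null
events, and we put
$$
  w=p+q,\qquad m=q+1 .
$$

For a random variable $X\ge0$ and a number $t>0$ we write
$$
  X\preceq t\qquad\mbox{if}\qquad \bfE\log_+(X/t)\le C .
$$
This holds whenever $\bfE(X/t)^\theta\le C$ for some $\theta\ge1/2$. It implies
that $X\le Ct$ with probability at least $0.99$. If $X\preceq s$ and $Y\preceq t$
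then $XY\preceq st$ and $X+Y\preceq s+t$. Also, by the inequality of the
arithmetic and geometric means,
\begin{equation}\label{eq:harm}
 1/X_i\preceq t\ \mbox{ uniformly in $i\le h$}\quad\Longrightarrow\quad
 1/(X_1+\dots+X_h)\preceq t/h .
\end{equation}
None of these rules requires independence.

Let $G$ be an $r\times s$ matrix with independent centered Gaussian rows, each
with covariance at most $\Id$. Then
\begin{equation}\label{eq:norm}
 \Prob\{\|G\|\ge\sqrt r+\sqrt s+t\}\le e^{-t^2/2}.
\end{equation}
For standard Gaussian entries see~\cite{DS}. In general, $G$ becomes standard
after adding an independent centered matrix, so $\bfE\|G\|\le\sqrt r+\sqrt s$
by Jensen's inequality, and Gaussian concentration applies.

Next, let $M_1,\dots,M_h$ be linear maps independent of a standard Gaussian
vector $g$. Projecting on a top singular vector of the largest of them gives
\begin{equation}\label{eq:test}
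 \max_k\|M_kg\|\ge|\zeta|\max_k\|M_k\|\qquad\mbox{with }\zeta\sim N(0,1).
\end{equation}

We regard $A$ as the leading $n\times n$ block of an infinite band matrix. Its
rows $a_1,a_2,\dots$ are independent standard Gaussian vectors on the coordinate
sets $R_k=[\max(1,k-p),k+q]$. They are linearly independent, since
$a_{k,k+q}\ne0$. We write $A_I$ for the matrix with rows $a_i$, $i\in I$.
By~\eqref{eq:norm},
\begin{equation}\label{eq:local}
 \bfE\|A_I\|^2\le C(w+1)\ \mbox{ for intervals with $|I|\le w+1$},
 \qquad \|A\|\preceq\sqrt{w+\log n}.
\end{equation}
For the second bound, cut the rows into groups of $w+1$ and note that
non-adjacent groups have disjoint supports. The matrix $A$ is non-singular
because its pattern contains the diagonal.

Reversing the order of the rows and of the columns of $A$ produces its
{\em mirror image}, which has law $\RR(n,q,p)$. Objects attached to the mirror
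image carry an asterisk.

\section{An Invariant Measure for Elimination}\label{sec:inv}

In this section $p\ge1$. Let $E_0=\{0\}$ and
$$
 E_k=\{f\in\mathrm{span}(a_1,\dots,a_k)\mid
 \mbox{$f$ vanishes at all coordinates $\le k-p$}\}.
$$
These are the linear forms left over from the first $k$ equations after
eliminating the unknowns that do not occur in later ones. They are supported in
$[k-p+1,k+q]$. For $f\in E_k$ we always write
$$
 f=\sum_{i\le k}y_ia_i,\qquad f_l=\sum_{i\le l}y_ia_i\quad(l\le k).
$$
Then $f_l\in E_l$, because the rows after the $l$th vanish at the coordinates
$\le l-p$. The vector $f_l$ is determined by $f$, $E_l$ and $a_{l+1},\dots,a_k$.
Moreover, $f_l\ne0$ if $f\ne0$ and $l\ge p$. Otherwise the first $i$ with
$y_i\ne0$ would exceed $p$, and $f$ would not vanish at $i-p$.

Let $F_k=E_{k-1}\oplus\R a_k$. By the above, $E_k=F_k$ for $k\le p$. For $k>p$,
$E_k$ is the hyperplane of $F_k$ on which coordinate $k-p$ vanishes. Hence
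$\dim E_k=\min(k,p)$, and $E_{k-1}$ has codimension $m$ in $\R^{R_k}$ for every
$k\geq1$. Decompose
$$
 a_k=\alpha_k+\chi_k\nu_k,\qquad \alpha_k\in E_{k-1},\quad\chi_k>0,\quad
 \nu_k\perp E_{k-1},\quad\|\nu_k\|=1 .
$$
Let $\EE$ be the $\sigma$-field generated by all the $\nu_k$, and $\GG_l$ the one
generated by $\EE$ and the rows $a_i$, $i>l$. Finally, let $\gamma_\delta$ be the
measure on $(0,\infty)$ with density proportional to
$\xi^{\delta/2-1}e^{-\xi/2}$. For $\delta>0$ we normalize it to be the chi-square
law with $\delta$ degrees of freedom. For $\delta=0$ it is infinite and we take
the constant of proportionality to be $1$.

The identity on which the paper rests is the following.

\begin{theorem}\label{th:chi}
Assume $\delta=q+1-p\ge0$. Let $k\ge p$ and let $f\in E_k$ be non-zero and
$\GG_k$-measurable. For $\xi>0$ and $p\le l\le k$ put
$$
 V_l=\frac{\|f_p\|^2}{\xi}+\sum_{p<i\le l}y_i^2,\qquad
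 \xi_l=\frac{\|f_l\|^2}{V_l}.
$$
Then, for all measurable $\psi\ge0$,
$$
 \bfE\left(\int\psi(\xi_l)\,\gamma_\delta(d\xi)\;\Big|\;\GG_l\right)
 =\int\psi\,d\gamma_\delta .
$$
In particular, if $\delta\ge1$ and $\xi\sim\gamma_\delta$ is drawn independently of
the rows, then $\xi_l\sim\gamma_\delta$ and $\xi_l$ is independent of $\GG_l$.
\end{theorem}

We first separate the spaces from the rest of the randomness.

\begin{lemma}\label{lem:env}
All the $E_k$ and $F_k$ are $\EE$-measurable. Given $\EE$, the variables
$\alpha_1,\chi_1,\alpha_2,\chi_2,\dots$ are independent, $\alpha_k$ is standard
Gaussian on $E_{k-1}$, and $\chi_k^2\sim\gamma_m$.
\end{lemma}

\proof
Since $F_k=E_{k-1}\oplus\R\nu_k$, the spaces $F_k,E_k$ are functions of
$\nu_1,\dots,\nu_k$. Choose orthonormal bases of $E_{k-1}$ and of its orthogonal
complement in $\R^{R_k}$ as measurable functions of $\nu_1,\dots,\nu_{k-1}$. The
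coordinates of $a_k$ in these bases are standard Gaussian and independent of the
earlier rows. The length and the direction of a standard Gaussian vector are
independent. Therefore the coordinate vectors of the $\alpha_k$, the numbers
$\chi_k$, and the coordinate vectors of the $\nu_k$ are all independent. The last
family generates $\EE$.
\eproof

Suppose that $a_i\cdot x=b_i$ for $i\le k$, and put $z_k=P_{E_k}x$. For $f\in E_k$
and $l\le k$,
\begin{equation}\label{eq:dual}
 f\cdot z_k=\sum_{i\le k}y_ib_i=f_l\cdot z_l+\sum_{l<i\le k}y_ib_i .
\end{equation}
Thus $z_k=H_kb$ for a linear map $H_k:\R^k\to E_k$, and
$H_k\rt f=(y_1,\dots,y_k)$. Computing $\nu_k\cdot x$ from the $k$th equation gives
the recursion
\begin{equation}\label{eq:rec}
 z_k=P_{E_k}(z_{k-1}+\e_k\nu_k),\qquad
 \e_k=\frac{b_k-\alpha_k\cdot z_{k-1}}{\chi_k}.
\end{equation}
It can be started at time $p$ from any $z_p\in E_p$, by taking $b_i=a_i\cdot z_p$
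for $i\le p$.

Write $\rho(z)=\sqrt{1+\|z\|^2}$, $\rho_k=\rho(z_k)$ and
$\tau_k=\e_k/\rho_{k-1}$. Suppose that from some time on the $b_k$ are fresh
standard Gaussians. By Lemma~\ref{lem:env}, given $\EE$ and the past, the
numerator in~\eqref{eq:rec} is $N(0,\rho_{k-1}^2)$. So, given $\EE$, the
corresponding $\tau_k$ are independent of each other and of the starting point.
They have the law of $N(0,1)/\chi_k$, namely
$$
 \vartheta(d\tau)=c_m(1+\tau^2)^{-(m+1)/2}\,d\tau .
$$
For $k>p$ choose an $\EE$-measurable unit normal $\nu_k'$ to $E_k$ in $F_k$ and
define $\tau'_k$ by
\begin{equation}\label{eq:inout}
 z_{k-1}+\rho_{k-1}\tau_k\nu_k=z_k+\rho_k\tau'_k\nu'_k .
\end{equation}
Let $\mu_k$ be the measure $\rho(z)^{-m}dz$ on $E_k$.

\begin{lemma}\label{lem:burke}
Fix $\EE$ and $k\ge p$. The map
$(z_p,\tau_{p+1},\dots,\tau_k)\mapsto(z_k,\tau'_{p+1},\dots,\tau'_k)$ is a bijection
that carries $\mu_p\otimes\vartheta^{\otimes(k-p)}$ to
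$\mu_k\otimes\vartheta^{\otimes(k-p)}$.
\end{lemma}

\proof
Let $E$ be a hyperplane with unit normal $\nu$ in a Euclidean space $F$. The map
$(z,\tau)\mapsto\hat z=z+\rho(z)\tau\nu$ is a bijection $E\times\R\to F$. It
satisfies $d\hat z=\rho(z)\,dz\,d\tau$ and $\rho(\hat z)^2=\rho(z)^2(1+\tau^2)$.
Hence it carries $\rho(z)^{-m}dz\otimes\vartheta$ to
$c_m\rho(\hat z)^{-(m+1)}d\hat z$, a measure that does not depend on $E$. Apply this
to the two hyperplanes $E_{i-1}$ and $E_i$ of $F_i$. We find that
$(z_{i-1},\tau_i)\mapsto(z_i,\tau_i')$ carries $\mu_{i-1}\otimes\vartheta$ to
$\mu_i\otimes\vartheta$. Now compose these maps for $i=p+1,\dots,k$.
\eproof

Let $g$ be standard Gaussian in dimension $p$ and distribute $\xi$ independently
according to $\gamma_\delta$. Then $g/\sqrt\xi$ has density proportional to
\begin{equation}\label{eq:mix}
 \int_0^\infty\xi^{(p+\delta)/2-1}e^{-\xi(1+\|z\|^2)/2}d\xi
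 =\mathrm{const}\cdot\rho(z)^{-(p+\delta)} .
\end{equation}

\proofof{Theorem~\ref{th:chi}}
Condition on $\GG_l$. This fixes $f_l$, and by Lemma~\ref{lem:env} it leaves
$(\alpha_i,\chi_i)_{i\le l}$ with their law given $\EE$. Start~\eqref{eq:rec} at
$z_p=g/\sqrt\xi$, with $g$ standard Gaussian on $E_p$, and use standard Gaussians
$b_i$ for $i>p$. Since $p+\delta=m$, the distribution of $z_p$ is a multiple of
$\mu_p$. By Lemma~\ref{lem:burke}, that of $z_l$ is the same multiple of $\mu_l$.
Hence $f_l\cdot z_l/\|f_l\|$ is distributed as $\zeta/\sqrt\xi$, with
$\zeta\sim N(0,1)$.

On the other hand, given the rows and $\xi$, formula~\eqref{eq:dual} shows that
$f_l\cdot z_l$ is $N(0,V_l)$. So $f_l\cdot z_l/\|f_l\|$ is also distributed as
$\zeta/\sqrt{\xi_l}$. Let $\tilde\gamma$ be the distribution of $\xi_l$. Equating
the two densities, for almost all $t$,
$$
 \int\sqrt\xi\,e^{-\xi t^2/2}\,\tilde\gamma(d\xi)
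 =\int\sqrt\xi\,e^{-\xi t^2/2}\,\gamma_\delta(d\xi)<\infty .
$$
Uniqueness for Laplace transforms gives $\tilde\gamma=\gamma_\delta$. For
$\delta=0$ the distributions here are images of a $\sigma$-finite measure, and the
argument is unchanged.
\eproof

The band structure forces the non-decreasing sequence $V_l$ to grow.

\begin{lemma}\label{lem:grow}
In the setting of Theorem~\ref{th:chi}, if $p\le l\le k-w$ then
$$
 V_{l+w}\ge(1+\eta_l)V_l,\qquad\mbox{where}\quad
 \eta_l=\xi_l/\|A_{(l,l+w]}\|^2 .
$$
If $\delta\ge1$ and $\xi\sim\gamma_\delta$, then $1/\eta_l\preceq w/\delta$.
\end{lemma}

\proof
The vectors $f_l$ and $f_{l+w}$ have disjoint supports. Therefore
$$
 \xi_lV_l=\|f_l\|^2\le\|f_{l+w}-f_l\|^2\le\|A_{(l,l+w]}\|^2(V_{l+w}-V_l).
$$
The last assertion follows from Theorem~\ref{th:chi} and~\eqref{eq:local}.
\eproof

\section{Upper Bounds}

Put $H=\max_{k\le n}\|H_k\|$. We bound $H$ first and then show that, together
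with $H^*$, it controls $A^{-1}$.

\begin{proposition}\label{prop:H}
For $1\le p\le n-1$ and $0\le q\le n-1$,
$$
 \|\log_+H\|_{L^3}\le C\big(\log n+\Phi(n,p,q)\big).
$$
\end{proposition}

Let $u=\frac12\log(1+\tau^2)$ with $\tau\sim\vartheta$. For $a<m$ a beta integral
gives
$$
 \bfE e^{au}=\frac{\Gamma(\frac{m-a}2)\,\Gamma(\frac{m+1}2)}
                  {\Gamma(\frac m2)\,\Gamma(\frac{m+1-a}2)} .
$$
In particular $\bfE e^{3mu/4}\le C$. As $u\ge0$, it follows that
\begin{equation}\label{eq:subexp}
 \|u\|_{L^3}\le C/m,\qquad
 \bfE e^{a(u-\bfE u)}\le e^{Ca^2/m^2}\quad\mbox{for }|a|\le m/2 .
\end{equation}
We write $u_k$ and $u_k'$ for the same function of $\tau_k$ and $\tau_k'$.

\begin{lemma}\label{lem:crude}
Let $I$ be an interval and $H_k^I$ the restriction of $H_k$ to the vectors $b$
supported in $I$. Then
$\big\|\log_+\max_{k\in I}\|H_k^I\|\big\|_{L^3}\le C(1+|I|/m)$.
\end{lemma}

\proof
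Take $b$ standard Gaussian on $I$. Then $z_k=0$ before $I$, and
$\rho_k\le\rho_{k-1}e^{u_k}$ for $k\in I$. Apply~\eqref{eq:subexp}
and~\eqref{eq:test}.
\eproof

\proofof{Proposition~\ref{prop:H}}
Let $s=p-m$. If $s>m/8$ then $\Phi\ge n/(9m)$ and Lemma~\ref{lem:crude}
suffices. Assume $s\le m/8$. The same lemma then bounds
$\log_+\max_{k\le p}\|H_k\|$ by a constant in $L^3$. Put
$$
 \delta=-s\ \mbox{ if $s<0$},\qquad
 \delta=\tfrac18\min(1,m/\sqrt n)\ \mbox{ if $s\ge0$}.
$$
Start~\eqref{eq:rec} at $z_p=g/\sqrt\xi$ with $\xi\sim\gamma_\delta$, and use
standard Gaussians $b_i$ for $i>p$. Then $z_k=M_k(g,b)$ for a linear map $M_k$, and
$H_k=M_k\circ(\sqrt\xi H_p\oplus\Id)$. Since $\|\log_+\xi\|_{L^3}\le C\log n$, it is
enough by~\eqref{eq:test} to bound $\log\max_{p\le k\le n}\rho_k$ in $L^3$.

Case (i): $s<0$. By~\eqref{eq:mix} and Lemma~\ref{lem:burke}, every $\rho_k$ has
the law of $\rho_p$. Since $\delta\ge1$, we have $\bfE\rho_p^{1/2}\le Cn$. Hence
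$\bfE\max_k\rho_k^{1/2}\le Cn^2$, which gives the bound $C\log n$.

Case (ii): $s\ge0$. Let $\lambda=s+\delta\le m/4$. By~\eqref{eq:mix}, the law of
$z_p$ is proportional to $\rho^{-\lambda}\mu_p$. So, by Lemma~\ref{lem:burke}, the
weight $(\rho_n/\rho_p)^{-\lambda}$ defines a new probability measure under which
$\tau'_{p+1},\dots,\tau'_n$ are independent with law $\vartheta$. Taking norms
in~\eqref{eq:inout} gives $\log(\rho_k/\rho_{k-1})=u_k-u_k'$. Thus
$X=\max_{p\le k\le n}\log(\rho_k/\rho_p)$ is at most $D+D'$, where
$$
 D=\max_{p\le k\le n}\sum_{p<i\le k}(u_i-\bfE u),\qquad
 D'=\max_{p\le k\le n}\sum_{p<i\le k}(\bfE u-u'_i).
$$
Since $X\ge\log(\rho_n/\rho_p)$, the Cauchy--Schwarz inequality yields
\begin{eqnarray*}
 \bfE e^{\lambda X/2}
 &\le&\bfE\left(e^{\lambda D}\,e^{\lambda D'}(\rho_n/\rho_p)^{-\lambda/2}\right)\\
 &\le&\left(\bfE e^{2\lambda D}\right)^{1/2}
      \left(\bfE\, e^{2\lambda D'}(\rho_n/\rho_p)^{-\lambda}\right)^{1/2}
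 \;\le\;4e^{C\lambda^2n/m^2}.
\end{eqnarray*}
In the last step each factor involves the maximum of a centered random walk, and
we used Doob's inequality and~\eqref{eq:subexp}. Hence
$\|X\|_{L^3}\le C(1/\lambda+\lambda n/m^2)$. Also
$\Prob\{\xi\le t\}\le Ct^{\delta/2}$, so $\|\log\rho_p\|_{L^3}\le C(\log n+1/\delta)$.
Altogether we obtain the bound
$$
 C\left(\log n+\frac{\sqrt n}m+\frac{sn}{m^2}\right).
$$
This is the claim, because $m\le p\le9m/8$ and, for $s\ge1$,
$\sqrt n/m\le1+sn/m^2$.
\eproof

Let $y^{(j)}$ be the $j$th row of $A^{-1}$ and let $I_j=[j-q,j+p]\cap[n]$ be the
support of the $j$th column of $A$. Part~(i) below is the conditioning on all
columns but one which underlies the componentwise bounds of~\cite{CC}. It controls
$y^{(j)}$ on $I_j$ only. Part~(ii) turns this into a starting vector for
Section~\ref{sec:inv}.

\begin{lemma}\label{lem:row}
Let $j\in[n]$ and $y=y^{(j)}$.
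\begin{description}
\item[(i)] $\|y_{I_j}\|=1/|g_j|$ with $g_j\sim N(0,1)$.
\item[(ii)] Let $p\ge1$, $k=k(j)=\min(n,j+p-1)$ and
$f^{(j)}=\sum_{i\le k}y_ia_i$. Then $f^{(j)}$ is a non-zero $\GG_k$-measurable
element of $E_k$ and, for $1/2\le\theta<1$,
$$
 \bfE\|f^{(j)}\|^\theta\le\frac{C\,w^{\theta/2}}{1-\theta}.
$$
\end{description}
\end{lemma}

\proof
(i) Let $\hat y$ be orthogonal to all columns of $A$ except the $j$th, chosen as
a function of those columns and scaled so that $\|\hat y_{I_j}\|=1$. Then
$g_j=\hat y\cdot Ae_j$ is $N(0,1)$ and $y=\hat y/g_j$.

(ii) A column of $A$ of index less than $j$ is orthogonal to $y$ and supported in
$[k]$. So $f^{(j)}$ vanishes at the coordinates less than $j$, and $f^{(j)}\in E_k$.
It is non-zero because $j\le k$ and the diagonal entries of $A^{-1}$ are non-zero.
As $A$ is invertible, $f^{(j)}$ is the only $f\in E_k$ that agrees on $[n]$ with
$e_j$ modulo $a_{k+1},\dots,a_n$. Hence it is $\GG_k$-measurable.

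Among the first $k$ rows, only those indexed by $I_j$ reach the coordinates
$\ge j$. Therefore $\|f^{(j)}\|\le\|A_{I_j}\|/|g_j|$. Write
$A_{I_j}=A^0+g_j\hat y_{I_j}e_j\rt$. Here $g_j$ is independent of $(A^0,\hat y)$,
so $\bfE\|A^0\|\le\bfE\|A_{I_j}\|\le C\sqrt w$. The bound follows from
$\|f^{(j)}\|\le1+\|A^0\|/|g_j|$ and $\bfE|g_j|^{-\theta}\le C/(1-\theta)$.
\eproof

\proofof{Theorem~\ref{th:all}, upper bound}
If $p\ge1$, the first $k(j)\ge j$ entries of $y^{(j)}$ form the vector
$H_{k(j)}\rt f^{(j)}$. If $p=0$, the entries before the $j$th vanish. The same
applies to the mirror image. Therefore
$$
 \|A^{-1}\|\le\sum_j\|y^{(j)}\|\le\sum_j\frac1{|g_j|}
 +H\sum_j\|f^{(j)}\|+H^*\sum_j\|f^{(j)*}\|,
$$
where a term is omitted if the corresponding bandwidth is zero. Each of the three
sums on the right is $\preceq n^3$, by Lemma~\ref{lem:row} with $\theta=1/2$. Now
use~\eqref{eq:local} and Proposition~\ref{prop:H}, noting that $\Phi(n,q,p)=0$.
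\eproof

\section{Lower Bounds}

The lower bound in Theorem~\ref{th:all} is a convex combination of the two
inequalities below.

\begin{proposition}\label{prop:lower}
For $0\le q\le p\le n-1$ and $A\sim\RR(n,p,q)$,
\begin{description}
\item[(i)] $\bfE\log\kappa(A)\ge c\log n$,
\item[(ii)] $\bfE\log\kappa(A)\ge c\,\Phi(n,p,q)-C\log n$.
\end{description}
\end{proposition}

For $k\ge p\ge1$ let $Z_k:E_p\to E_k$ be the map $z_p\mapsto z_k$ given
by~\eqref{eq:rec} with $b_i=0$ for $i>p$. By~\eqref{eq:dual}, $Z_k\rt f=f_p$. We
show that $Z_k$ decays when $p\le q$, and then convert decay into growth by
reversing time.

We will apply Theorem~\ref{th:chi} to a vector $f$ drawn uniformly from the unit
sphere of $E_k$. This is legitimate after conditioning on the auxiliary
randomness. If $v$ is a top left singular vector of $Z_k$, then
\begin{equation}\label{eq:sphere}
 \|f_p\|\ge|f\cdot v|\,\|Z_k\|,\qquad \Prob\{|f\cdot v|\le t\}\le Ct\sqrt p .
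\end{equation}

\begin{lemma}\label{lem:decay}
Let $1\le p\le q$, $\delta=q+1-p$ and $h=\lfloor(k-p)/w\rfloor\ge1$. Then
$\|Z_k\|\le Ue^{-S/2}$ for positive random variables with $U\preceq\sqrt p$ and
$1/S\preceq w/(\delta h)$. In particular, $\bfE S\ge c\,\delta h/w$.
\end{lemma}

\proof
Take $f$ uniform, $\xi\sim\gamma_\delta$ and $S=\log(V_k/V_p)$. We have
$\|f_p\|^2=(\xi/\xi_k)e^{-S}$, so by~\eqref{eq:sphere} we may take
$U=\sqrt{\xi/\xi_k}/|f\cdot v|$. By Lemma~\ref{lem:grow}, $S$ is at least a sum of
$h$ terms $\log(1+\eta_l)$. Since $\delta\le w$, each satisfies
$1/\log(1+\eta_l)\le1+1/\eta_l\preceq w/\delta$. Apply~\eqref{eq:harm}, and Jensen's
inequality for the last assertion.
\eproof

\begin{lemma}\label{lem:reverse}
Let $p\ge1$. Let $\tilde Z$ be the analogue of $Z_n$ for the bandwidths
$(\tilde p,\tilde q)=(q+1,p-1)$ and the same number $n-p$ of steps. Then $\|Z_n\|$
stochastically dominates $1/\|\tilde Z\|$.
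\end{lemma}

\proof
For the solutions of $a_i\cdot x=0$, $p<i\le n$, consider the invertible map
$$
 T:(x_1,\dots,x_w)\mapsto(x_{n-p+1},\dots,x_{n+q}).
$$
Its law depends only on $w$ and $n-p$. Reversing the order of the unknowns and of
the equations shows that the singular values of $T^{-1}$ have the same law as those
of $T$. Hence $\sigma_{q+1}(T)$ has the law of $1/\sigma_p(T)$.

By definition, $P_{E_n}T=Z_nP_{E_p}$. The left side differs from $T$ by a map of
rank $q$, so $\|Z_n\|\ge\sigma_{q+1}(T)$. Likewise
$\|\tilde Z\|\ge\sigma_p(\tilde T)$, where $\tilde T$ has the law of $T$.
\eproof

\proofof{Proposition~\ref{prop:lower}}
(i) Let $A'$ be an independent copy of $A$. The function $F=\mathrm{sign}\det$ is
odd in each row, so its Hermite expansion has no terms of degree less than $n$.
It is also invariant under positive scaling. Consequently
$$
 \bfE\,F(A)F(A+n^{-1/2}A')\le(1+1/n)^{-n/2}\le2^{-1/2}.
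$$
The two signs thus differ with probability at least $1/7$. When they do, the
segment joining the two matrices contains a singular one, and
$\sigma_n(A)\le n^{-1/2}\|A'\|$.

Let $r(\phi)=\|A\cos\phi+A'\sin\phi\|$ be maximal at $\phi_0$. A norming functional
at $\phi_0$ shows that $r(\phi)\ge r(\phi_0)|\cos(\phi-\phi_0)|$. The law of $r$ is
invariant under shifts of $\phi$, so
$\Prob\{\|A\|\le t\|A'\|\}\le\frac2\pi\arcsin t\le t$ for $t\le1$. Hence
$\kappa(A)\ge\sqrt n/14$ with probability at least $1/14$. This proves~(i) for large
$n$. In the finitely many remaining cases $\bfE\log\kappa(A)>0$.

(ii) We may assume $p>q$. The vector $A^{-1}b$, padded with zeros, solves the first
$n$ equations, so $H\le\|A^{-1}\|$. Also $Z_nz=H_n(A_{[p]}z,0)$. Since
$\|A\|\ge|a_{11}|$, we obtain
\begin{equation}\label{eq:HZ}
 \bfE\log_+H\le\bfE\log_+\|A^{-1}\|\le\bfE\log\kappa(A)+C,\qquad
 \|Z_n\|\le H\|A_{[p]}\| .
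\end{equation}
Let $K$ be a large universal integer, fixed in Case~1.

\smallskip
Case 1: $p\ge2Km$. Put $r=Km$, and let $B$ be obtained from $A$ by deleting the
first $r$ rows and the last $r$ columns. By Jacobi's identity $|\det B/\det A|$ is
the modulus of an $r\times r$ minor of $A^{-1}$, so it is at most $\|A^{-1}\|^r$. The
number $\bfE(\det A)^2$ counts the permutations in the pattern. They satisfy
$\pi(i)\le i+q$, so there are at most $m^n$.

All entries of $B$ within distance $r$ of the diagonal are standard Gaussian. Cut
$B$ into diagonal blocks of order $r$ and one smaller block. Each successive Schur
complement is a full Gaussian block plus an independent matrix. The modulus of its
determinant is the product of the distances from each row to the span of the
previous ones. These distances are conditionally non-central chi variables, and
they dominate the central ones. Since $\int\log\xi\,\gamma_j(d\xi)\ge\log j-C$, we get
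$\bfE\log(\det B)^2\ge(n-2r)\log r-Cn$. Therefore
$$
 2r\,\bfE\log\|A^{-1}\|\ge n(\log K-C)-2r\log r .
$$
For $K$ large this gives $\bfE\log\|A^{-1}\|\ge cn/m-\log n$, and $n/m\ge\Phi$.

\smallskip
Case 2: $q+2\le p<2Km$. Apply Lemma~\ref{lem:decay} to $\tilde Z$, for which
$\delta=p-q-1$. By Lemma~\ref{lem:reverse},
$$
 \bfE\log_+\|Z_n\|\ge\bfE\log_+\frac1{\|\tilde Z\|}
 \ge c\,\frac{\delta}{w}\left\lfloor\frac{n-p}w\right\rfloor-C\log n
 \ge c\,\frac{\delta n}{w^2}-C\log n .
$$
(This is trivial if the integer part vanishes.) Here $w^2\le8Kpm$ and
$\delta\ge(p-q)/2$, so the claim follows from~\eqref{eq:HZ}.

\smallskip
Case 3: $p=q+1$. Now $\Phi=\sqrt n/p$, and we may assume that $\Phi$ exceeds a large
multiple of $\log n$. Use Theorem~\ref{th:chi} with $\delta=0$, $k=n$ and $f$ uniform.
Since $A_{(l,l+w]}$ is $\GG_l$-measurable, \eqref{eq:local} gives
$$
 \bfE\int\log(1+\eta_l)\,\gamma_0(d\xi)
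 =\bfE\int\log\left(1+\frac{\xi}{\|A_{(l,l+w]}\|^2}\right)\gamma_0(d\xi)\ge\frac cw .
$$
Put $X=\log_+(H/\|f_p\|)$. As $\|y\|\le H$, we have $V_n/V_p\le1+\xi e^{2X}$. Summing
over $\lfloor(n-p)/w\rfloor$ consecutive blocks with Lemma~\ref{lem:grow},
$$
 c\,\Phi^2\le\bfE\int\log(1+\xi e^{2X})\,\gamma_0(d\xi)\le C(1+\bfE X^2).
$$
In this case $(\tilde p,\tilde q)=(p,q)$, so $\|Z_n\|$ stochastically dominates
$1/\|Z_n\|$. With~\eqref{eq:sphere} and~\eqref{eq:HZ} this gives
$$
 \|X\|_{L^r}\le2\|\log_+H\|_{L^r}+C\log n\qquad(r=1,3).
$$
By Proposition~\ref{prop:H}, $\bfE X^3\le C\Phi^3$. Hence
$\bfE X\ge(\bfE X^2)^2/\bfE X^3\ge c\,\Phi$. The inequality for $r=1$
and~\eqref{eq:HZ} finish the proof.
\eproof

\section{Equal Bandwidths}

We now take $p=q=W$. Theorem~\ref{th:equal} is contained in the following statement.

\begin{theorem}\label{th:sharp}
For $0\le W\le n-1$ and $A\sim\RR(n,W,W)$,
$$
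 \kappa(A)\preceq n\log^3n\qquad\mbox{and}\qquad
 \frac1{\kappa(A)}\preceq\frac{\log n}n .
$$
\end{theorem}

For $W=0$ this follows from~\eqref{eq:local} and $\|A\|\ge|a_{11}|$, because
$\min_j|a_{jj}|\preceq1/n$ and $1/\min_j|a_{jj}|\preceq n$. Assume $W\ge1$ from now on.

Draw $\xi\sim\gamma_1$ and apply Theorem~\ref{th:chi} to each vector $f^{(j)}$ of
Lemma~\ref{lem:row}. Let $X_j$ be the resulting value of $\sqrt{V_k}$ at $k=k(j)$.
Then $X_j=\|f^{(j)}\|/\sqrt{\xi_k}$ is a quotient of independent variables, so
$\bfE X_j^\theta\le CW^{\theta/2}(1-\theta)^{-2}$. Taking $\theta=1-1/(2\log n)$ and
using the subadditivity of $t\mapsto t^\theta$,
\begin{equation}\label{eq:sumX}
 \sum_jX_j\preceq n\sqrt W\log^2n .
\end{equation}
This already suffices for narrow bands. For wide ones we need two further estimates.
Let $L_l=\|H_l^I\|$, where $I=[l-2W,l]\cap[n]$.

\begin{lemma}\label{lem:L}
For $l\le n$, $\bfE\log_+(\sqrt WL_l/C)\le Ce^{-cW}$.
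\end{lemma}

\proof
By Lemma~\ref{lem:crude}, $\|\log_+L_l\|_{L^3}\le C$. By H\"older's inequality it is
thus enough to show, for $W$ large, that $L_l\le C/\sqrt W$ with probability at least
$1-Ce^{-cW}$.

Let $b$ be supported in $I$ and put $\e=(\e_i)_{i\in I}$. By~\eqref{eq:rec},
$z_i=\Pi_i\e$ for an $\EE$-measurable contraction $\Pi_i$ that involves only the
entries of $\e$ up to the $i$th. So $b=(D+G)\e$, where $D=\mathrm{diag}(\chi_i)$ and $G$
is strictly lower triangular with rows $\Pi_{i-1}\rt\alpha_i$. In particular
$L_l\le\|(D+G)^{-1}\|$. Given $\EE$, inequality~\eqref{eq:norm} applies to every
submatrix of $G$.

Cut $I$ into at most $400$ intervals of length at most $W/100$. With probability at
least $1-Ce^{-cW}$, all $\chi_i\ge\sqrt W/2$, the corresponding diagonal blocks of $G$
have norm at most $\sqrt W/4$, and $\|G\|\le4\sqrt W$. Then the diagonal blocks of
$D+G$ have inverses of norm at most $4/\sqrt W$. Block substitution, in a bounded
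number of steps, gives $\|(D+G)^{-1}\|\le C/\sqrt W$.
\eproof

Define a norm on $\R^n$ by $N(x)=\sum_{i\le n}\|x_{I_i}\|$, where now
$I_i=[i-W,i+W]\cap[n]$. The next lemma is a standard estimate of Kashin type.

\begin{lemma}\label{lem:kashin}
There is a random variable $Q\preceq\sqrt{W\log n}$ such that, for all $x\in\R^n$,
$$
 \sqrt{2/\pi}\,N(x)\le\|Ax\|_1+Q\|x\|_1 .
$$
\end{lemma}

\proof
We have $\bfE\|Ax\|_1=\sqrt{2/\pi}\,N(x)$. Let $Q$ be the supremum of
$\bfE\|Ax\|_1-\|Ax\|_1$ over $\|x\|_1\le1$, and let $s_i$ be independent random signs.
Symmetrization and the contraction principle~\cite[Chapters~4 and~6]{LT} give
$$
 \bfE Q\le2\,\bfE\sup_{\|x\|_1\le1}\sum_is_i|(Ax)_i|
 \le2\,\bfE\sup_{\|x\|_1\le1}\sum_is_i(Ax)_i=2\,\bfE\|A\rt s\|_\infty .
$$
The entries of $A\rt s$ are centered Gaussians of variance at most $2W+1$.
\eproof

\proofof{Theorem~\ref{th:sharp}, first bound}
Let $C_0$ be a large universal constant.

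Case (i): $W<C_0\log n$. Put $\Lambda=\max(1,\sqrt\xi\|H_W\|)$, so that
$\Lambda\preceq1$ by Lemma~\ref{lem:crude}. For $y=y^{(j)}$ and $f=f^{(j)}$, the first
$W$ entries of $y$ form the vector $H_W\rt f_W$. Hence the first $k(j)$ entries have
norm at most $\Lambda X_j$. Adding the mirror image,
$$
 \|A^{-1}\|\le\Lambda\sum_jX_j+\Lambda^*\sum_jX_j^*\preceq n\log^{5/2}n .
$$
Since $\|A\|\preceq\sqrt{\log n}$, the bound follows.

Case (ii): $W\ge C_0\log n$. Summing the bounds of Lemma~\ref{lem:L} shows that
$L=\max_lL_l\preceq W^{-1/2}$. Let $\Xi$ be the largest of the variables $\xi_l$
attached to $f^{(1)},\dots,f^{(n)}$. There are at most $n^2$ of them, all with law
$\gamma_1$, so $\Xi\preceq\log n$. For $y=y^{(j)}$, $f=f^{(j)}$ and $W\le l\le k(j)$,
$$
 \|y_{[l-2W,l]\cap[n]}\|\le L\|f_l\|=L\sqrt{\xi_lV_l}\le L\sqrt\Xi\,X_j .
$$
Each set $I_i\cap[k(j)]$ lies in one of these intervals, and the rest of $I_i$ is
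handled by the mirror image. By~\eqref{eq:sumX}, the numbers
$M_j=\max_i\|y^{(j)}_{I_i}\|$ therefore satisfy
$$
 \sum_jM_j\preceq n\log^{5/2}n .
$$

Every index belongs to more than $W$ of the sets $I_i$. Hence, for all $b\in\R^n$,
$$
 |y^{(j)}\cdot b|\le M_jN(b)/W,\qquad \|b\|_1\le\sqrt{3/W}\,N(b).
$$
Apply Lemma~\ref{lem:kashin} to $x=A^{-1}b$. For the operator norm induced by $N$ we
obtain
$$
 \|A^{-1}\|_N\le C\left(\frac1{\sqrt W}+\frac QW\sum_jM_j\right)
 \preceq\frac{n\log^3n}{\sqrt W}.
$$
The same holds for $A\rt$, which has the law of $A$. Now $\|A^{-1}\|^2$ is the
spectral radius of $A^{-1}(A\rt)^{-1}$, so it is at most
$\|A^{-1}\|_N\|(A\rt)^{-1}\|_N$. Finally, $\|A\|\preceq\sqrt W$.
\eproof

We turn to the second bound. If $n\ge100W$, let $P$ be the projection that erases the
first and the last $\lfloor n/4\rfloor$ coordinates. Otherwise let $P=\Id$. Put
$i_0=\lceil n/2\rceil$ and $\Delta=1/W+W/n$.

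\begin{lemma}\label{lem:long}
If $|j-\frac{n+1}2|\le W+\frac12$, in particular if $j\in I_{i_0}$, then
$\|Py^{(j)}\|^{-2}\preceq\Delta$.
\end{lemma}

\proof
For $n<100W$ this follows from Lemma~\ref{lem:row}(i). Otherwise let $y=y^{(j)}$,
$f=f^{(j)}$, $k=j+W-1$, $h=\lfloor n/(20W)\rfloor$ and $l=k-2Wh$. Then $l\ge W$, and $P$
keeps the coordinates in $(l,k]$. By Lemma~\ref{lem:grow} and~\eqref{eq:harm},
$V_k\ge(1+\eta)V_l$, where $\eta$ is a sum of $h$ of the variables in that lemma and
$1/\eta\preceq W^2/n$. Thus $\|Py\|^2\ge V_k-V_l\ge V_k\,\eta/(1+\eta)$. On the other hand,
$\|y_{[j-W,j+W-1]}\|^2\le L_k^2\|f\|^2=L_k^2\xi_kV_k$. By Lemma~\ref{lem:L},
$$
 \frac{\|y_{[j-W,j+W-1]}\|^2}{\|Py\|^2}\le L_k^2\,\xi_k\left(1+\frac1\eta\right)
 \preceq\Delta .
$$
The mirror image gives the same for $[j-W+1,j+W]$. These two intervals cover $I_j$,
and $\|y_{I_j}\|^{-2}=g_j^2\preceq1$.
\eproof

\begin{lemma}\label{lem:cauchy}
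On an enlarged probability space there is a positive random variable $Y$ with
$1/Y\preceq\Delta/\sqrt W$ and the following property. Let $\omega$ be an independent
standard Cauchy variable and $\DD$ an event that does not involve row $i_0$. Then, for
all $t>0$,
$$
 \Prob\big(\DD\cap\{\|PA^{-1}\|\ge t\}\big)\ge\Prob\big(\DD\cap\{Y|\omega|\ge t\}\big).
$$
\end{lemma}

\proof
Let $a$ be row $i_0$ of $A$, let $\tilde a$ be an independent copy of it, and let
$\phi$ be uniform on $(-\pi/2,\pi/2)$. Replacing $a$ by $a\cos\phi+\tilde a\sin\phi$
gives a matrix $A_\phi$ with the law of $A$, and it does not affect $\DD$. Dividing the
new row by $\cos\phi$ cannot increase $\|PA_\phi^{-1}\|$. Put $x=A^{-1}e_{i_0}$,
$v=(A\rt)^{-1}\tilde a$ and $d=\tilde a\cdot x$. By the Sherman--Morrison formula,
$$
 \|PA_\phi^{-1}\|\ge\left\|PA^{-1}-\frac{Px\,v\rt}{\cot\phi+d}\right\|
 \ge\left|\beta-\frac{\|Px\|\|v\|}{\cot\phi+d}\right|,
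$$
where $\beta$ does not depend on $\phi$. Given everything except $\phi$, the quantity
inside the last modulus is Cauchy with scale $Y=\|Px\|\|v\|/(1+d^2)$. Whatever its
center, its modulus stochastically dominates $Y|\omega|$.

It remains to estimate $Y$. Lemmas~\ref{lem:row}(i) and~\ref{lem:long}, applied to
$A\rt$, show that $d$ is standard Cauchy and that $\|Px\|^{-2}\preceq\Delta$. Given $A$,
the vector $v$ is centered Gaussian with mean squared length
$\Sigma=\sum_{j\in I_{i_0}}\|y^{(j)}\|^2$. So $\|v\|^2/\Sigma$ is a convex combination of
variables with law $\gamma_1$, and $\Sigma/\|v\|^2\preceq1$ by concavity of the logarithm.
Finally $1/\Sigma\preceq\Delta/W$, by Lemma~\ref{lem:long} and~\eqref{eq:harm}.
\eproof

\proofof{Theorem~\ref{th:sharp}, second bound}
The first row shows that $1/\|A\|\preceq W^{-1/2}$. Lemma~\ref{lem:cauchy}, with $\DD$ the
sure event, gives
\begin{equation}\label{eq:wide}
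 \sigma_n(A)\preceq\frac{\Delta}{\sqrt W},\qquad\mbox{hence}\qquad
 \frac1{\kappa(A)}\preceq\frac1{W^2}+\frac1n .
\end{equation}
Let $\ell=\lceil C_1W^2\log n\rceil$, with $C_1\ge100$ a large universal constant. If
$n<\ell$ we are done. Otherwise choose $\lfloor n/\ell\rfloor$ disjoint intervals
$I\subseteq[n]$ of length $\ell$. The variables
$$
 s_I=\min\{\|A_I\rt y\|\mid y\in\R^I,\ \|y\|=1\}
$$
are independent, and $\sigma_n(A)\le s_I$. We claim that
\begin{equation}\label{eq:claim}
 \Prob\{s_I\le3/t\}\ge c\,W^{3/2}/t\qquad\mbox{for }W^{3/2}\le t\le n^2 .
\end{equation}

Let $B\sim\RR(\ell,W,W)$ be the principal submatrix of $A$ on $I$. In this paragraph and
the next, $P$, $E_k$, $H_W$ and $Z_k$ refer to $B$, and $k=\lfloor\ell/4\rfloor$. Suppose that
$B\rt y$ lies in the range of $P$. The combination $f$ of the first $k$ rows of $B$ with
coefficients $y_i$ then belongs to $E_k$, and the first $W$ entries of $y$ form the
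vector $H_W\rt Z_k\rt f$. Only these entries contribute to the coordinates of $A_I\rt y$ to
the left of $I$. So that part of $A_I\rt y$ has norm at most $\beta\|y\|$, where
$$
 \beta=\|A_{I'}\|^2\|H_W\|\|Z_k\|
$$
and $I'$ consists of the first $k$ elements of $I$. By~\eqref{eq:norm} and
Lemmas~\ref{lem:crude} and~\ref{lem:decay}, with probability at least $0.9$ we have
$\beta\le Cn^2e^{-c\ell/W^2}$. This is at most $n^{-2}$ if $C_1$ is large. The mirror image
gives a variable $\beta^*$ with the same properties for the coordinates to the right of $I$.

The event $\DD=\{\beta,\beta^*\le n^{-2}\}$ has probability at least $0.8$ and does not
involve the middle row of $B$. Take $y=(B\rt)^{-1}x$, where $x$ is a unit vector in the
range of $P$ that maximizes $\|y\|$. On $\DD$ this gives $s_I\le\|PB^{-1}\|^{-1}+2n^{-2}$.
Since $\ell\ge W^2$, the variable $Y$ of Lemma~\ref{lem:cauchy} for $B$ exceeds $cW^{3/2}$
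with probability at least $0.99$. That lemma now gives~\eqref{eq:claim}.

Put $t_0=W^{3/2}n/\ell\le n$. By independence,
$$
 \Prob\{\sigma_n(A)>3/t\}\le e^{-ct_0/t}\qquad\mbox{for }W^{3/2}\le t\le t_0 .
$$
Hence $\min(\sigma_n(A),3W^{-3/2})\preceq1/t_0$. By~\eqref{eq:wide} we also have
$\max(1,W^{3/2}\sigma_n(A)/3)\preceq1$. The product of these two variables is $\sigma_n(A)$.
Therefore $1/\kappa(A)\preceq1/(t_0\sqrt W)\le C(\log n)/n$.
\eproof

\section{Additional Remarks}

\noindent
{\bf (1)\quad}
For $A\sim\RR(n,W,W)$, Theorem~\ref{th:equal} shows that any solver whose normwise
backward error is a polynomial in $n$ times the unit roundoff, such as Householder QR,
loses on average $\Oh(\log n)$ digits normwise, to first order in the roundoff.
By~\cite{CC}, the expected logarithm of the componentwise condition number is $\Oh(\log n)$
for all $p$ and $q$. Theorem~\ref{th:all} shows that, for $p\ge q$, the normwise one exceeds
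this order exactly when $\Phi(n,p,q)/\log n$ is unbounded. These are the Gaussian band
matrices that display the gap familiar from triangular systems.
\medskip

\noindent
{\bf (2)\quad}
If $p-q$ is a fixed positive integer, the imbalance matters only for bands narrower than
about $\sqrt n$. By Theorem~\ref{th:all}, $\bfE\log\kappa(A)=\Oh(\log n)$ if and only if
$p=\Omega(\sqrt n/\log n)$ when $p-q=1$, and if and only if $p=\Omega(\sqrt{n/\log n})$ when
$p-q\ge2$. At the other extreme, a lower triangular matrix with $q\le n/2$ added
superdiagonals has $\bfE\log\kappa(A)$ of order $\log n+n/(q+1)$.
\medskip

\noindent
{\bf (3)\quad}
The powers of $\log n$ in Theorem~\ref{th:sharp} are probably not optimal. For
$W\ge\sqrt n$, estimate~\eqref{eq:wide} already gives $\bfE\log\kappa(A)\ge\log n-C$.
Lemma~\ref{lem:env} uses the rotational invariance of each row on its support, so our
proofs do not apply to shifted matrices or to other entry distributions.

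\end{document}
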